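# Asymptotics of Functional Spectral Component Analysis with Singular Spectral Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper extends the delta method for functions of estimated operators to functions that are singular on the spectrum, such as square roots, fractional powers and entropy. Their derivatives are unbounded, so ordinary differentiability arguments do not apply. I prove a weighted perturbation inequality that holds for perturbations of any size, and derive from it a delta method that is uniform over classes of functions. For the sample variance operator of weakly dependent functional data, the resulting conditions are necessary as well as sufficient. In particular, under a nondegeneracy condition, its power of order $0<s<1$ is root-$T$ asymptotically normal in Hilbert–Schmidt norm if and only if the population eigenvalues satisfy $\sum_j j\lambda_j^{2s}<\infty$. For independent data, I characterize all operator monotone functions for which the central limit theorem holds. Non-self-adjoint operators are treated through singular values and through contours that meet the spectrum.

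**Keywords:** Delta method, functional data, operator square root, relative perturbation bounds, weak dependence

## 1 Introduction

Many procedures in functional data analysis apply a scalar function to the spectrum of an estimated operator. Principal component analysis uses indicator functions, and ridge methods use a shifted reciprocal. Hu (n.d.) groups such procedures under the name *functional spectral component analysis* (FSCA) and calls the underlying operator a *base operator*. The main theorem of that paper states that if $r_T(\widehat A-A)\to_d\Xi$ and $f$ is holomorphic on a neighborhood of the spectrum of $A$, then

$$r_T\big(f_T(\widehat A)-f(A)\big)\to_d\frac1{2\pi \mathrm i}\oint_\Gamma f(z)(z-A)^{-1}\Xi(z-A)^{-1}\,dz, \tag{1}$$

where $\Gamma$ surrounds the spectrum and $\sup_\Gamma|f_T-f|=o_p(r_T^{-1})$.

In infinite dimensions the eigenvalues $\lambda_j$ of a variance operator $V$ accumulate at zero, so (1) requires $f$ to be holomorphic at the origin. This excludes $V^{1/2}$, all other fractional powers, and $V\log V$. For the square root, the linear map on the right of (1) is unbounded, and the map $V\mapsto V^{1/2}$ is not even Hadamard differentiable in Hilbert–Schmidt norm. Moreover, the sample variance operator $\widehat V$ has finite rank, so all but finitely many of its eigenvalues sit exactly at the singularity.

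This paper shows that the delta method survives such singularities, and determines when. Theorem 1 bounds $f(B)-f(A)$ by a weighted norm of $B-A$ whose weights do not depend on $B$. Theorem 2 is the corresponding delta method for self-adjoint operators. Theorem 3 shows, for weakly dependent data and a class of functions containing the examples above, that $\sqrt T(f(\widehat V)-f(V))$ converges exactly when its formal Gaussian limit is a Hilbert–Schmidt operator. Theorem 4 treats all operator monotone functions under independence, where a second obstruction appears: the limit may exist although convergence fails. Theorems 5 and 6 concern non-self-adjoint operators, and Theorem 6 contains (1) as a special case.

The closest earlier work is the delta method for analytic functions of Cupidon et al. (2007), Gilliam et al. (2009) and Hu (n.d.). Analyticity has been relaxed before. Koltchinskii (2021) obtains normal approximations for functions of finite Besov smoothness with Gaussian data. In operator theory, Lipschitz functions are Lipschitz in Hilbert–Schmidt norm (Birman & Solomyak 2003), and their differentiability in Schatten norms is well understood (Kissin et al. 2012, Le Merdy & Skripka 2020). All of these results require a bounded slope. For unbounded slopes there are Hölder inequalities (Powers & Størmer 1970, Aleksandrov & Peller 2010), but for the square root these give the rate $T^{-1/4}$ at best, and no limit law. Santoro & Panaretos (2023) meet the unbounded derivative of the square root in their study of Bures–Wasserstein barycenters and work with a regularized version. I am not aware of an earlier necessary and sufficient condition for the asymptotic normality of $\widehat V^{1/2}$ itself.

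Several ingredients are borrowed. The idea of differentiating with respect to a stronger norm on the increments appears in Beutner & Zähle (2010). Expanding $f(B)-f(A)$ in two eigenbases is the double operator integral technique of Birman and Solomyak, and the factorized resolvent identity is classical (Kato 1966). Relative perturbations are used in learning theory (Caponnetto & De Vito 2007), for unbounded operators (Aleksandrov & Peller 2024), and by Jirak & Wahl (2023), who expand individual eigenvalues and eigenprojections when the relative perturbation is small. Here all spectral scales must be controlled together, and at the lowest scales the relative perturbation is never small. The additional step is to separate its large singular values and bound their effect by their number.

## 2 Preliminaries

Let $H$ be a real, separable, infinite-dimensional Hilbert space, complexified whenever resolvents are used. The operator, Hilbert–Schmidt and Schatten-4 norms are $\|\cdot\|$, $\|\cdot\|_{HS}$ and $\|\cdot\|_4$. The singular values of $W$ are $s_1(W)\ge s_2(W)\ge\cdots$, and $u\otimes w$ is the operator $x\mapsto\langle u,x\rangle w$. Random operators are separably valued, and suprema over function classes are handled in outer probability. The letters $c,C$ denote positive constants that may change from line to line.

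Until Section 4.4, $A$ is compact, self-adjoint and injective, with an orthonormal eigenbasis $(v_j)$ and eigenvalues $\lambda_j$, which may be repeated. Write $Z_{ij}=\langle Zv_j,v_i\rangle$. Let $f^{[1]}(x,y)=(f(x)-f(y))/(x-y)$, with $f^{[1]}(x,x)=f'(x)$. If $f$ is differentiable at each $\lambda_j$, define $f'(A)Z$ by the Daletskii–Krein formula

$$(f'(A)Z)_{ij}=f^{[1]}(\lambda_i,\lambda_j)Z_{ij}.$$

For holomorphic $f$ this is the contour integral in (1).

An *envelope* is a continuous nonincreasing function $\ell:(0,\infty)\to[0,\infty)$ with $\int_0^1\tau\ell(\tau)^2d\tau<\infty$. It may be unbounded near zero. Given a compact interval $\mathcal I\supset\sigma(A)$, let $\Lambda_\ell$ be the set of $f:\mathcal I\to\mathbb R$ such that

$$|f(x)-f(y)|\le\ell(|x|\vee|y|)\,|x-y|\qquad(x\ne y).$$

Since $\tau^2\ell(\tau)^2\le2\int_0^\tau u\ell(u)^2du\to0$ as $\tau\to0$, this class is equicontinuous at every point of $\mathcal I$, including zero.

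For nonzero $x,y$, put $m=|x|\wedge|y|$, $M=|x|\vee|y|$ and

$$\theta_\ell(x,y)=\frac1{mM}\int_0^M(\tau\wedge m)\,\ell(\tau)^2d\tau,\qquad \|Z\|_\ell^2=\sum_{i,j}\theta_\ell(\lambda_i,\lambda_j)Z_{ij}^2 .$$

Monotonicity of $\ell$ gives

$$\theta_\ell(x,y)\ge\ell(M)^2/2. \tag{2}$$

If $\ell>0$, the self-adjoint $Z$ with $\|Z\|_\ell<\infty$ therefore form a separable Hilbert space $\mathcal H_\ell$, continuously embedded in the Hilbert–Schmidt class. Also, $\|f'(A)Z\|_{HS}^2\le2\|Z\|_\ell^2$ for $f\in\Lambda_\ell$. When $\ell$ is constant, $\|\cdot\|_\ell$ is equivalent to $\|\cdot\|_{HS}$.

I shall use the following *approximation principle* (Billingsley 1999, Theorem 3.2). If $Y_{T,L}\to_dY_L$ as $T\to\infty$, $Y_L\to_dY$ as $L\to\infty$, and $\lim_L\limsup_T\mathbb P(\|Y_T-Y_{T,L}\|>\epsilon)=0$ for all $\epsilon>0$, then $Y_T\to_dY$.

## 3 Singular Spectral Functions

Let $\{X_t\}$ be a stationary $H$-valued sequence with variance operator $V$, and let

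$$\widehat V=\frac1T\sum_{t=1}^T(X_t-\overline X)\otimes(X_t-\overline X).$$

### 3.1 Square Roots and Fractional Powers

Pigoli et al. (2014) compare variance operators through $\|V_1^{1/2}-V_2^{1/2}\|_{HS}$, and square roots also underlie the Procrustes metric (Masarotto et al. 2019). For $0<s\le1$, the function $\operatorname{sgn}(x)|x|^s$ has divided differences between $sM^{s-1}$ and $2M^{s-1}$. It has the envelope $\ell(\tau)=2\tau^{s-1}$, for which

$$\theta_\ell(x,y)\asymp\begin{cases}M^{2s-2},&s>1/2,\\ M^{-1}\log(eM/m),&s=1/2,\\ m^{2s-1}M^{-1},&s<1/2.\end{cases} \tag{3}$$

### 3.2 Entropy and Operator Monotone Functions

The operator $-V\log V$, whose trace is the von Neumann entropy, arises in kernel methods (Bach 2023). Much stronger singularities occur among the continuous operator monotone functions on $[0,\infty)$ with $f(0)=0$. By Löwner's theorem (Bhatia 1997, Section V.4), these are the functions

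$$f(x)=c_0x+\int_{(0,\infty)}\frac{x}{x+\tau}\,\nu(d\tau), \tag{4}$$

where $c_0\ge0$ and $\nu$ is a positive measure with $\int(1+\tau)^{-1}\nu(d\tau)<\infty$. An example that is not Hölder continuous of any order is $1/\log(1+1/x)$.

## 4 Asymptotic Theory

### 4.1 Delta Method for Singular Functions

The theory rests on a deterministic inequality.

**Theorem 1.** *Let $B$ be compact and self-adjoint with $\sigma(B)\subset\mathcal I$. For every envelope $\ell$ and every $f\in\Lambda_\ell$,*

$$\|f(B)-f(A)\|_{HS}\le23\,\|B-A\|_\ell .$$

No eigenvalue gap or smallness condition is imposed, and $B$ may have finite rank. Write $\Xi_T=r_T(\widehat A-A)$, where $r_T\to\infty$.

**Assumption 1.** *The envelope $\ell$ is strictly positive, $\mathbb P(\sigma(\widehat A)\subset\mathcal I)\to1$, and $\Xi_T\to_d\Xi$ in $\mathcal H_\ell$.*

Call a class $\mathcal F$ *equidifferentiable* if, for each $j$, its members are differentiable at $\lambda_j$ and $\sup_{f\in\mathcal F}|f^{[1]}(x,\lambda_j)-f'(\lambda_j)|\to0$ as $x\to\lambda_j$. No uniformity in $j$ is required. For a single function, this is just differentiability at the eigenvalues.

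**Theorem 2.** *Under Assumption 1, for every equidifferentiable $\mathcal F\subset\Lambda_\ell$,*

$$\sup_{f\in\mathcal F}\big\|r_T\big(f(\widehat A)-f(A)\big)-f'(A)\Xi_T\big\|_{HS}\to_p0 .$$

*If $f\in\mathcal F$ and the possibly random functions $f_T\in\mathcal F$ satisfy $f_T(x)\to_pf(x)$ for each $x\in\mathcal I$, then, in Hilbert–Schmidt norm,*

$$r_T\big(f_T(\widehat A)-f_T(A)\big)\to_df'(A)\Xi .$$

Three comments are in order.

1. The rate is arbitrary, $\Xi$ need not be Gaussian, and $f$ need not be Lipschitz.
2. The functions $f_T$ may converge at any speed. As in (1), the centering can be changed to $f(A)$ when $\|f_T(A)-f(A)\|_{HS}=o_p(r_T^{-1})$.
3. An elementary argument bounds $\|f(B)-f(A)\|_{HS}^2$ by $\sum_j\ell(|\lambda_j|)^2\|(B-A)v_j\|^2$. That bound is too weak here. For the square root and independent Gaussian data, it has infinite expectation however fast the eigenvalues decay.

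Assumption 1 can be checked with second moments.

**Lemma 1.** *Let $\ell>0$. Suppose that every finite collection of entries of the symmetric arrays $\Xi_T$ converges jointly in distribution to the corresponding entries of $\Xi$, and that $\sum_{i,j}\theta_\ell(\lambda_i,\lambda_j)\sup_T\mathbb E(\Xi_T)_{ij}^2<\infty$. Then $\Xi\in\mathcal H_\ell$ almost surely and $\Xi_T\to_d\Xi$ in $\mathcal H_\ell$.*

For $s<1/2$, the weights in (3) can be much larger than the squared divided differences. The next result shows that they nevertheless cannot be lowered.

**Proposition 1.** *Let $f(x)=\operatorname{sgn}(x)|x|^s$ and $\ell(\tau)=2\tau^{s-1}$, where $0<s\le1$ and $s\ne1/2$. Let $\theta'_{ij}=\theta'_{ji}>0$ satisfy $\inf_{i,j}\theta'_{ij}/\theta_\ell(\lambda_i,\lambda_j)=0$. Then there are $r_T\to\infty$ and nonrandom self-adjoint $\widehat A$, with $\|\widehat A\|\le2\|A\|$, such that*

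$$\sum_{i,j}\theta'_{ij}(\Xi_T)_{ij}^2\to0\qquad\text{but}\qquad r_T\|f(\widehat A)-f(A)\|_{HS}\to\infty.$$

### 4.2 Asymptotics of Functions of the Variance Operator

Now take $A=V$, with $\lambda_1\ge\lambda_2\ge\cdots>0$ and $\sum_j\lambda_j<\infty$.

**Assumption 2.** *$V$ is injective, $\sqrt T(\widehat V-V)\to_dU$ in Hilbert–Schmidt norm with $U$ centered Gaussian, and $T\,\mathbb E(\widehat V-V)_{ij}^2\le C\lambda_i\lambda_j$ for all $i,j,T$.*

Section 5 verifies this under weak dependence. The converse statements also use a nondegeneracy condition.

**Assumption 3.** *$\mathbb EU_{ij}^2\ge c\lambda_i\lambda_j$ for all $i,j$.*

For independent Gaussian data, for instance, $\mathbb EU_{ij}^2=(1+\delta_{ij})\lambda_i\lambda_j$. Define

$$\mathcal V_f=\sum_{i,j}\lambda_i\lambda_jf^{[1]}(\lambda_i,\lambda_j)^2 .$$

Under both assumptions, $\mathcal V_f$ is comparable to $\mathbb E\|f'(V)U\|_{HS}^2$.

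**Theorem 3.** *Let Assumption 2 hold. Let $f$ be continuous on $[0,\infty)$ and continuously differentiable on $(0,\infty)$, with $f(0)=0$. Suppose that, for some $a,x_0>0$,*

$$0<af(x)\le xf'(x)\le f(x)\qquad(0<x\le x_0). \tag{5}$$

1. *If $\mathcal V_f<\infty$, then $\sqrt T(f(\widehat V)-f(V))\to_df'(V)U$ in Hilbert–Schmidt norm.*
2. *If $\mathcal V_f=\infty$ and Assumption 3 holds, then $\sqrt T\|f(\widehat V)-f(V)\|_{HS}\to_p\infty$.*
3. *$\mathcal V_f<\infty$ if and only if $\sum_j\lambda_j^{-1}f(\lambda_j)^2\sum_{k\ge j}\lambda_k<\infty$. If also $xf'(x)\le bf(x)$ on $(0,x_0]$ for some $b<1$, this is equivalent to $\sum_jjf(\lambda_j)^2<\infty$.*

Taking $f(x)=x^s$ and $f(x)=-x\log x$ gives the following.

**Corollary 1.** *Under Assumptions 2 and 3, with convergence understood in Hilbert–Schmidt norm:*

1. *For $0<s<1$, $\sqrt T(\widehat V^s-V^s)$ converges in distribution if and only if $\sum_jj\lambda_j^{2s}<\infty$. For $s=1/2$, the limit has entries $U_{ij}/(\sqrt{\lambda_i}+\sqrt{\lambda_j})$.*
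2. *$\sqrt T(\widehat V\log\widehat V-V\log V)$ converges in distribution if and only if $\sum_j\lambda_j(\log\lambda_j)^2\sum_{k\ge j}\lambda_k<\infty$. This holds whenever $V$ has finite entropy.*

If $\lambda_j\asymp j^{-\beta}$, the condition for powers is $\beta s>1$. Independent Brownian motions have $\beta=2$. For them, every power $1/2<s<1$ is root-$T$ asymptotically normal, whereas the sample square root is not even root-$T$ consistent.

### 4.3 Asymptotics of Operator Monotone Functions

The lower bound in (5) excludes functions that vanish more slowly than every power. For independent data, the whole class (4) can be characterized.

**Assumption 4.** *The $X_t$ are i.i.d., $V$ is injective, and there are $p>4$ and $\kappa<\infty$ such that $\mathbb E|\langle X_t-\mathbb EX_t,u\rangle|^p\le\kappa^p\langle Vu,u\rangle^{p/2}$ for all $u\in H$.*

This implies Assumption 2, by Theorem 7 below.

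**Theorem 4.** *Let Assumptions 3 and 4 hold, and let $f$ be any function of the form (4). Then $\sqrt T(f(\widehat V)-f(V))$ converges in distribution in Hilbert–Schmidt norm if and only if*

$$\mathcal V_f<\infty\qquad\text{and}\qquad jf(\lambda_j)\to0 .$$

*The limit is then $f'(V)U$. Sufficiency does not require Assumption 3.*

The second condition reflects the finite rank of $\widehat V$, and it does not follow from the first. Take $f(x)=1/\log(1+1/x)$ and $\lambda_j=e^{-j}$. The Cauchy–Schwarz inequality in (4) gives $f^{[1]}(x,y)^2\le f'(x)f'(y)$, and $xf'(x)\le f(x)^2$. Hence $\mathcal V_f\le(\sum_jj^{-2})^2$, while $jf(\lambda_j)\to1$. The Gaussian limit exists, yet there is no convergence. In particular, the lower bound in (5) cannot be dropped from Theorem 3.

### 4.4 Asymptotics of Functions of Singular Values

Let $A=\sum_j\mu_j(u_j\otimes w_j)$ be the singular value decomposition of a compact operator from $H_1$ to $H_2$, such as a covariance or autocovariance operator. Put $f^\diamond(A)=\sum_jf(\mu_j)(u_j\otimes w_j)$. In this subsection, $Z_{ij}=\langle Zu_j,w_i\rangle$.

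**Theorem 5.** *Let $A$ and $A^*$ be injective and let $\ell>0$. Suppose that $\Xi_T\to_d\Xi$ in the norm $(\sum_{i,j}\theta_\ell(\mu_i,\mu_j)Z_{ij}^2)^{1/2}$. Let $f\in\Lambda_\ell$ be odd on $\mathcal I=[-2\|A\|,2\|A\|]$ and differentiable at each $\mu_j$. Then $r_T(f^\diamond(\widehat A)-f^\diamond(A))$ converges in distribution, in Hilbert–Schmidt norm, to the operator with entries*

$$f^{[1]}(\mu_i,\mu_j)\frac{\Xi_{ij}+\Xi_{ji}}2+\frac{f(\mu_i)+f(\mu_j)}{\mu_i+\mu_j}\,\frac{\Xi_{ij}-\Xi_{ji}}2 .$$

For matrices, this derivative is given by Noferini (2017).

### 4.5 Contours That Meet the Spectrum

Finally, let $A$ be any bounded operator on a complex Hilbert space. Let $\Gamma$ be a finite union of closed, piecewise smooth paths, and let $\Phi:\Gamma\to(0,\infty]$ be measurable and finite almost everywhere. Denote by $\mathcal R$ the set of bounded $B$ such that $(z-B)^{-1}$ exists and has norm at most $\Phi(z)$ whenever $\Phi(z)<\infty$. For $B\in\mathcal R$ and $\int_\Gamma|f|\Phi\,|dz|<\infty$, put

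$$f(B)=\frac1{2\pi\mathrm i}\oint_\Gamma f(z)(z-B)^{-1}dz.$$

Use the polar decomposition to write $(z-A)^{-1}=F_zG_z$ with $G_z=|(z-A)^{-1}|^{1/2}$, and set

$$\Delta_L(Z)=\int_{\{\Phi>L\}}|f(z)|\,\Phi(z)\,\|G_zZF_z\|\,|dz| .$$

**Theorem 6.** *Let $A\in\mathcal R$, $\mathbb P(\widehat A\in\mathcal R)\to1$, and $\Xi_T\to_d\Xi$ in operator norm. Suppose that $\int_\Gamma|f|\Phi\,|dz|<\infty$, that $\int_\Gamma|f_T-f|\Phi\,|dz|=o_p(r_T^{-1})$, and that*

$$\lim_{L\to\infty}\limsup_{T\to\infty}\mathbb P(\Delta_L(\Xi_T)>\epsilon)=0\qquad\text{for all }\epsilon>0.$$

*Then the integral in (1) converges absolutely almost surely, and (1) holds in operator norm.*

If $\Gamma$ avoids $\sigma(A)$, take $\Phi\equiv2\sup_\Gamma\|(z-A)^{-1}\|$. Then $\Delta_L=0$ for large $L$, and Theorem 1 of Hu (n.d.) is recovered. A case outside that theorem is $f(z)=z^s$, $0<s<1$, when $A\neq0$ and $\widehat A$ have positive semi-definite real parts. There one takes $\Phi(z)=4/|z|$ on the boundary of $\{|z|<2\|A\|,\ |\arg z|<3\pi/4\}$.

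## 5 Central Limit Theorems

Assumption 2 holds under the three dependence schemes considered by Hu (n.d.), once the moment conditions are placed on the standardized scores

$$\eta_{tj}=\lambda_j^{-1/2}\langle X_t-\mathbb EX_t,v_j\rangle,$$

as in Jirak & Wahl (2023). The scores may be arbitrarily dependent across $j$.

**Assumption 5.** *$\{X_t\}$ is strictly stationary, $\mathbb E\|X_t\|^2<\infty$, $V$ is injective, $\sup_j\mathbb E\eta_{0j}^4<\infty$, and one of the following holds.*

1. *For some $\delta>0$, $\sup_j\mathbb E|\eta_{0j}|^{4+2\delta}<\infty$ and the $\alpha$-mixing coefficients satisfy $\sum_h\alpha(h)^{\delta/(2+\delta)}<\infty$.*
2. *The $\phi$-mixing coefficients satisfy $\sum_h\phi(h)^{1/2}<\infty$.*
3. *$X_t=g(\varepsilon_t,\varepsilon_{t-1},\ldots)$ with i.i.d. $\varepsilon_t$, and $\sup_j\sum_{h\ge1}\|\eta_{0j}-\eta_{0j}^{(h)}\|_{L^4}<\infty$. Here $\eta_{tj}^{(h)}$ is obtained by replacing $\varepsilon_{t-h},\varepsilon_{t-h-1},\ldots$ with independent copies.*

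**Theorem 7.** *Assumption 5 implies Assumption 2, with*

$$\mathbb EU_{ij}U_{kl}=\sqrt{\lambda_i\lambda_j\lambda_k\lambda_l}\sum_{h\in\mathbb Z}\operatorname{Cov}(\eta_{0i}\eta_{0j},\eta_{hk}\eta_{hl}).$$

## 6 Discussion

For singularities of power type, the only obstruction to the delta method for $\widehat V$ is that its limit may fail to exist. For stronger singularities, the rank of $\widehat V$ is a second obstruction, and for operator monotone functions of independent data there are no others.

Several questions remain. Theorem 4 is proved only under independence, and I make no claim that the condition in Theorem 6 is necessary. Proposition 1 leaves open whether the logarithm in (3) is needed at $s=1/2$ for general estimators, although Theorem 3 shows that it costs nothing for variance operators. The limit laws beyond the threshold in Corollary 1 are also not determined here.

## Supplementary Material: Proofs

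### S.1 Two Lemmas

Put $\psi(x)=x^2\wedge x^4$ and $\Psi(W)=\sum_k\psi(s_k(W))$.

**Lemma 2.** *Let $A,B$ be bounded operators with resolvents $R_A=(z-A)^{-1}$ and $R_B=(z-B)^{-1}$. Suppose that $R_A=FG$ with $F,G$ invertible, and that $\|F\|^2$, $\|G\|^2$ and $\|R_B\|$ are at most $\Phi$. Put $W=G(B-A)F$. Then*

$$\|R_B-R_A\|\le4\Phi\|W\|. \tag{6}$$

*If $W$ is Hilbert–Schmidt, then also*

$$\|R_B-R_A\|_{HS}\le8\Phi\|W\|_{HS}, \tag{7}$$

$$\|R_B-R_A-R_A(B-A)R_A\|_{HS}\le16\Phi\,\Psi(W)^{1/2}. \tag{8}$$

*Proof.* Since $z-B=G^{-1}(I-W)F^{-1}$, the operator $I-W$ is invertible and $R_B=F(I-W)^{-1}G$. If $\|W\|\le1/2$, then $\|R_B-R_A\|\le2\Phi\|W\|$. Otherwise $\|R_B-R_A\|\le2\Phi\le4\Phi\|W\|$. This proves (6).

Split the singular value decomposition as $W=W_0+W_1$, where $W_1$ carries the singular values exceeding $1/2$. Then $\|W_0\|\le1/2$ and $\operatorname{rank}W_1\le4\|W_1\|_{HS}^2$. Put $R_0=F(I-W_0)^{-1}G$, so that $\|R_0\|\le2\Phi$. The difference

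$$R_B-R_0=F(I-W)^{-1}W_1(I-W_0)^{-1}G$$

has rank at most $\operatorname{rank}W_1$, and its norm is at most $\|R_B\|+\|R_0\|\le3\Phi$. Hence

$$\|R_B-R_0\|_{HS}\le6\Phi\|W_1\|_{HS}.$$

Together with $\|R_0-R_A\|_{HS}\le2\Phi\|W_0\|_{HS}$, this gives (7).

Finally, $R_A(B-A)R_A=FWG$, and

$$R_B-R_A-FWG=(R_B-R_0)-FW_1G+FW_0^2(I-W_0)^{-1}G .$$

The Hilbert–Schmidt norm of the right side is at most $7\Phi\|W_1\|_{HS}+2\Phi\|W_0\|_4^2$. Since $\|W_1\|_{HS}^2\le4\Psi(W)$ and $\|W_0\|_4^4\le\Psi(W)$, (8) follows. ∎

For an envelope $\ell$, let $\rho$ be the measure on $(0,\infty]$ with $\rho([\tau,\infty])=\ell(\tau)^2$. If $\varphi(\tau)=\int_0^\tau\varphi'$ with $\varphi'\ge0$, Tonelli's theorem gives

$$\int\varphi\,d\rho=\int_0^\infty\varphi'(\tau)\ell(\tau)^2d\tau. \tag{9}$$

**Lemma 3.** *Let $A$ be as in Section 2. Let $B$ be compact and self-adjoint, with orthonormal eigenbasis $(v_k')$ and eigenvalues $\lambda_k'$. Put $E=B-A$ and $M_{kj}=|\lambda_k'|\vee|\lambda_j|$. For every envelope $\ell$,*

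$$\sum_{k,j}\ell(M_{kj})^2\langle Ev_j,v_k'\rangle^2\le512\,\|E\|_\ell^2 .$$

*Proof.* Put $q_\tau(x)=1\wedge(\tau/|x|)$. I claim that, for $0<\tau\le\infty$,

$$\sum_{k,j:\,M_{kj}\le\tau}\langle Ev_j,v_k'\rangle^2\le256\sum_{i,j}q_\tau(\lambda_i)q_\tau(\lambda_j)E_{ij}^2. \tag{10}$$

This is trivial if $\tau=\infty$ or the right side is infinite. Otherwise apply Lemma 2 with $z=\mathrm i\tau$, $\Phi=1/\tau$, and $F=G$ a square root of $R_A$ that is diagonal in $(v_j)$. Since $|\mathrm i\tau-x|^{-1}\le q_\tau(x)/\tau$, (7) yields

$$\|R_B-R_A\|_{HS}^2\le64\,\tau^{-4}\sum_{i,j}q_\tau(\lambda_i)q_\tau(\lambda_j)E_{ij}^2 .$$

On the other hand, $R_B-R_A=R_BER_A$. So for $M_{kj}\le\tau$,

$$|\langle(R_B-R_A)v_j,v_k'\rangle|=\frac{|\langle Ev_j,v_k'\rangle|}{|\mathrm i\tau-\lambda_k'|\,|\mathrm i\tau-\lambda_j|}\ge\frac{|\langle Ev_j,v_k'\rangle|}{2\tau^2}.$$

This proves (10).

Now integrate (10) against $\rho$. The left side becomes the sum in the lemma. The derivative of $q_\tau(x)q_\tau(y)$ in $\tau$ is $2\tau/(mM)$ on $(0,m)$, $1/M$ on $(m,M)$, and zero beyond $M$. By (9), $\int q_\tau(x)q_\tau(y)\rho(d\tau)\le2\theta_\ell(x,y)$, which completes the proof. ∎

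### S.2 Proofs for Section 4.1

**Proof of Theorem 1.** We have $\langle Ev_j,v_k'\rangle=(\lambda_k'-\lambda_j)\langle v_j,v_k'\rangle$ and $\langle(f(B)-f(A))v_j,v_k'\rangle=(f(\lambda_k')-f(\lambda_j))\langle v_j,v_k'\rangle$. Hence

$$|\langle(f(B)-f(A))v_j,v_k'\rangle|\le\ell(M_{kj})\,|\langle Ev_j,v_k'\rangle|. \tag{11}$$

Sum the squares and use Lemma 3, noting that $512<23^2$. ∎

**Proof of Theorem 2.** The sequence $\Xi_T$ is tight in $\mathcal H_\ell$. For the first assertion it therefore suffices to fix a compact set $\mathcal K\subset\mathcal H_\ell$ and show that

$$D_r:=r\big(f(B)-f(A)\big)-f'(A)Z,\qquad B=A+Z/r,$$

tends to zero in Hilbert–Schmidt norm as $r\to\infty$, uniformly over $f\in\mathcal F$ and over those $Z\in\mathcal K$ with $\sigma(B)\subset\mathcal I$.

*Step 1: a fixed column.* Let $h_{f,j}(x)=f^{[1]}(x,\lambda_j)$. From $f(x)-f(\lambda_j)=h_{f,j}(x)(x-\lambda_j)$ we obtain

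$$(f(B)-f(A))v_j=h_{f,j}(B)(B-A)v_j. \tag{12}$$

Thus $D_rv_j=(h_{f,j}(B)-h_{f,j}(A))Zv_j$.

The family $\{h_{f,j}:f\in\mathcal F\}$ is bounded by $\ell(|\lambda_j|)$. It is equicontinuous at $\lambda_j$ by hypothesis, and at the other points of $\mathcal I$ because $\Lambda_\ell$ is equicontinuous. By the Arzelà–Ascoli and Weierstrass theorems, for each $\epsilon>0$ it lies within uniform distance $\epsilon$ of a finite set of polynomials. Polynomials are continuous in operator norm. So $\|D_rv_j\|\to0$, uniformly in $f$ and $Z$, for each $j$.

*Step 2: the remaining columns.* For $L>0$, let $\ell_L=((\ell^2-L)\vee0)^{1/2}$. This is an envelope, and $\ell^2\le L+\ell_L^2$. By (11) and Lemma 3 applied to $\ell_L$,

$$r^2\sum_{j>J}\|(f(B)-f(A))v_j\|^2\le L\sum_{j>J}\|Zv_j\|^2+512\|Z\|_{\ell_L}^2 .$$

Put $e_J(Z)=\sum_{i\vee j>J}\theta_\ell(\lambda_i,\lambda_j)Z_{ij}^2$. By (2),

$$\sum_{j>J}\|D_rv_j\|^2\le C(1+L)\,e_J(Z)+1024\,\|Z\|_{\ell_L}^2,$$

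where $C$ depends only on $\ell(\|A\|)$. The functions $e_J$ and $\|\cdot\|_{\ell_L}^2$ are continuous on $\mathcal H_\ell$. By dominated convergence, they decrease pointwise to zero as $J\to\infty$ and $L\to\infty$ respectively. By Dini's theorem they do so uniformly on $\mathcal K$. Choose $L$ large, then $J$ large, and apply Step 1 to the first $J$ columns. This proves the first assertion.

*Step 3: random functions.* Pointwise convergence and equidifferentiability give $f_T^{[1]}(\lambda_i,\lambda_j)\to_pf^{[1]}(\lambda_i,\lambda_j)$ for all $i,j$. By (2), for each fixed $J$,

$$\|f_T'(A)\Xi_T-f'(A)\Xi_T\|_{HS}^2\le o_p(1)+8e_J(\Xi_T).$$

By tightness, the left side is $o_p(1)$. Since $f'(A)$ is bounded from $\mathcal H_\ell$ to the Hilbert–Schmidt class, $f'(A)\Xi_T\to_df'(A)\Xi$. The second assertion follows. ∎

**Proof of Lemma 1.** By Fatou's lemma, $\mathbb E\Xi_{ij}^2\le\sup_T\mathbb E(\Xi_T)_{ij}^2$. Hence $\mathbb E\|\Xi\|_\ell^2<\infty$, and both $\mathbb Ee_J(\Xi)$ and $\sup_T\mathbb Ee_J(\Xi_T)$ tend to zero. Apply the approximation principle to the upper left $J\times J$ blocks. ∎

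**Proof of Proposition 1.** Write $\theta_{ij}=\theta_\ell(\lambda_i,\lambda_j)$. Fix $(i,j)$ with $m=|\lambda_j|\le|\lambda_i|=M$. Let $E$ have entries $E_{ij}=E_{ji}=e$ and zeros elsewhere. I claim that, for some $0<e\le\|A\|$,

$$\|f(A+E)-f(A)\|_{HS}^2\ge c\,\theta_{ij}e^2, \tag{13}$$

where $c$ depends only on $s$.

If $s>1/2$ or $m\ge M/4$, then $\theta_{ij}\le Cf^{[1]}(\lambda_i,\lambda_j)^2$ by (3). By (12), the $(i,j)$ entry of $(f(A+E)-f(A))/e$ tends to $f^{[1]}(\lambda_i,\lambda_j)$ as $e\to0$. So any sufficiently small $e$ will do.

If $s<1/2$ and $m<M/4$, put $y=\lambda_j-\operatorname{sgn}(\lambda_i)m/2$ and $e^2=(\lambda_i-y)(\lambda_j-y)$. Then $0<e^2\le mM$, and $y$ is an eigenvalue of $A+E$. For a corresponding unit eigenvector $u\in\operatorname{span}(v_i,v_j)$,

$$\|(f(A+E)-f(A))u\|\ge|f(y)-f(\lambda_i)|\wedge|f(y)-f(\lambda_j)|\ge cm^s .$$

Since $\theta_{ij}e^2\le Cm^{2s}$ by (3), the claim follows.

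Now choose a sequence of pairs along which $\theta'_{ij}/\theta_{ij}\to0$. Set $\widehat A=A+E$ and $r_T=e^{-1}(\theta_{ij}\theta'_{ij})^{-1/4}$. The weighted sum in the proposition is at most $2(\theta'_{ij}/\theta_{ij})^{1/2}\to0$. By (13),

$$r_T^2\|f(\widehat A)-f(A)\|_{HS}^2\ge c(\theta_{ij}/\theta'_{ij})^{1/2}\to\infty.$$

Finally, $f(\widehat A)-f(A)$ has rank at most two and bounded norm, so $r_T\to\infty$. ∎

### S.3 Proof of Theorem 3

Here and in S.4, write

$$n(\tau)=\#\{j:\lambda_j>\tau\},\qquad S(\tau)=\sum_{\lambda_j\le\tau}\lambda_j,\qquad\mathcal I=[0,2\lambda_1].$$

*The envelope.* Let $\ell(\tau)=f(\tau\wedge x_0)/(\tau\wedge x_0)$ and $\omega(\tau)=\tau\ell(\tau)$. By (5), $a\le1$, $\ell$ is nonincreasing, and $\omega(\tau)/\tau^a$ is nondecreasing. In particular, $\ell$ is an envelope. For $0\le y\le x\le x_0$ with $x>0$,

$$a\ell(x)\le f^{[1]}(x,y)\le\ell(x),$$

because $f'\ge a\ell(x)$ on $(0,x]$ and $f(y)\ge y\ell(x)$. Where $x\vee y\ge x_0$ in $\mathcal I^2$, the function $f^{[1]}$ is bounded and $\ell(x\vee y)$ is a positive constant. Hence $f\in\Lambda_{C\ell}$, and $\mathcal V_f$ is finite if and only if

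$$D:=\sum_{i,j}\lambda_i\lambda_j\ell(\lambda_i\vee\lambda_j)^2$$

is finite. By symmetry in $i,j$, this gives the first equivalence in part 3.

*Comparison of two series.* Let

$$D'=\sum_{i,j}\omega(\lambda_i\wedge\lambda_j)^2=\sum_j(2j-1)\omega(\lambda_j)^2.$$

For $k\ge0$, put $\tau_k=2^{-k}\lambda_1$, let $n_k$ be the number of eigenvalues in $(\tau_{k+1},\tau_k]$, and set $\beta_k=n_k\omega(\tau_k)$. Keeping only pairs that lie in the same block shows that $D$ and $D'$ are both at least $\frac14\sum_k\beta_k^2$. Also,

$$D'\le2\sum_{k\le l}n_kn_l\,\omega(\tau_l)^2\le2\sum_{k\le l}2^{-a(l-k)}\beta_k\beta_l\le C\sum_k\beta_k^2\le CD. \tag{14}$$

If $xf'\le bf$ on $(0,x_0]$, then $\omega(\tau_k)\le C2^{b(l-k)}\omega(\tau_l)$ for $k\le l$. For $b<1$ it follows that

$$D\le4\sum_{k\le l}2^{-(l-k)}n_kn_l\,\omega(\tau_k)^2\le C\sum_{k\le l}2^{-(1-b)(l-k)}\beta_k\beta_l\le CD'.$$

This completes part 3.

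*Part 1.* Applying (9) to $\varphi(\tau)=(\lambda_i\wedge\tau)(\lambda_j\wedge\tau)$ gives

$$\sum_{i,j}\lambda_i\lambda_j\theta_\ell(\lambda_i,\lambda_j)\le\int\Big(\sum_j\lambda_j\wedge\tau\Big)^2\rho(d\tau)\le2\int S^2d\rho+2\int_{(0,\infty)}\tau^2n(\tau)^2\rho(d\tau).$$

By the definition of $\rho$, $\int S^2d\rho=D$. By (9) again, the last integral is at most

$$\sum_{i,j}\int(\tau\wedge\lambda_i\wedge\lambda_j)^2\rho(d\tau)=\sum_{i,j}\int_0^{\lambda_i\wedge\lambda_j}\frac{2\omega(\tau)^2}{\tau}\,d\tau\le\frac{D'}a .$$

In view of (14), $\mathcal V_f<\infty$ implies $\sum_{i,j}\lambda_i\lambda_j\theta_\ell(\lambda_i,\lambda_j)<\infty$. Assumption 2 and Lemma 1 then give Assumption 1, and Theorem 2 applies.

*Part 2.* By (12), every finite collection of entries of $\sqrt T(f(\widehat V)-f(V))$ converges in distribution to the corresponding entries of $f'(V)U$. Let

$$Q_J=\sum_{i,j\le J}f^{[1]}(\lambda_i,\lambda_j)^2U_{ij}^2.$$

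This is the squared norm of a centered Gaussian vector. If the covariance matrix of that vector has eigenvalues $\sigma_k$, then

$$\limsup_T\mathbb E\,e^{-T\|f(\widehat V)-f(V)\|_{HS}^2}\le\mathbb Ee^{-Q_J}=\prod_k(1+2\sigma_k)^{-1/2}\le(1+2\mathbb EQ_J)^{-1/2}.$$

Under Assumption 3, $\mathcal V_f=\infty$ forces $\mathbb EQ_J\to\infty$, which proves part 2. This argument uses only that $f$ is continuous and is differentiable at the eigenvalues. ∎

### S.4 Proof of Theorem 4

**Necessity.** The proof of Theorem 3, part 2, shows that $\mathcal V_f<\infty$. Fix $\epsilon>0$. By tightness in the Hilbert–Schmidt class, there is $J$ such that, for all large $T$, with probability at least $1/2$,

$$T\sum_{j>J}\|(f(\widehat V)-f(V))v_j\|^2\le\epsilon^2 .$$

Since $\operatorname{rank}\widehat V\le T$, the span of $v_{J+1},\ldots,v_{J+2T}$ contains a $T$-dimensional subspace on which $f(\widehat V)$ vanishes. On this subspace $\|f(V)u\|\ge f(\lambda_{J+2T})\|u\|$. The left side above is therefore always at least $T^2f(\lambda_{J+2T})^2$. Hence $\limsup_jjf(\lambda_j)\le2\epsilon$.

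**Sufficiency.** For a function $g$, write

$$\mathcal E(g)=g(\widehat V)-g(V)-g'(V)(\widehat V-V).$$

Lemma 1 with $\ell\equiv1$, applied to the arrays $\sqrt Tf'(V)(\widehat V-V)$, shows that they converge in distribution to $f'(V)U$. It remains to prove that $\sqrt T\|\mathcal E(f)\|_{HS}\to_p0$.

Put $g_\tau(x)=x/(x+\tau)$ and $N(\tau)=\sum_jg_\tau(\lambda_j)$. The function $N$ decreases continuously and strictly from $\infty$ to $0$. We may assume $p\le8$, and we set $\gamma=(p-4)/8$.

*Step 1: $N(\tau)f(\tau)\to0$ as $\tau\to0$.* Since $f$ is concave and nondecreasing,

$$f'(\tau)^2S(\tau)^2\le\sum_{\lambda_i,\lambda_j\le\tau}\lambda_i\lambda_jf^{[1]}(\lambda_i,\lambda_j)^2\to0,\qquad n(\tau)f(\tau)\le n(\tau)f(\lambda_{n(\tau)})\to0 .$$

Suppose that $f'S\le\epsilon$ and $nf\le\epsilon$ on $(0,\tau]$. The inequalities

$$S(\tau)\le S(\tau/2)+\tau n(\tau/2),\qquad f(\tau)\le f(\tau/2)+\tfrac\tau2f'(\tau/2),\qquad f(\tau)\le2f(\tau/2)$$

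give $(fS)(\tau)\le(fS)(\tau/2)+\frac52\epsilon\tau$. Iterating, and using $(fS)(0+)=0$, we get $(fS)(\tau)\le5\epsilon\tau$. As $N(\tau)\le n(\tau)+S(\tau)/\tau$, it follows that $N(\tau)f(\tau)\le6\epsilon$.

*Step 2: one scale.* I claim that, if $1\le N=N(\tau)\le T$, then

$$\sqrt T\,\mathbb E\|\mathcal E(g_\tau)\|_{HS}\le CN^{1+\gamma}T^{-\gamma}, \tag{15}$$

where $C$ depends only on $p$ and $\kappa$.

Let $G=(V+\tau)^{-1/2}$ and $\xi_t=G(X_t-\mathbb EX_t)$. The variance operator $\Sigma$ of $\xi_t$ satisfies $\|\Sigma\|\le1$ and $\operatorname{tr}\Sigma=N$. Minkowski's inequality gives $\mathbb E\|\xi_t\|^p\le\kappa^pN^{p/2}$. Since $g_\tau(x)=1+\tau(-\tau-x)^{-1}$, inequality (8) with $z=-\tau$, $F=-G$ and $\Phi=1/\tau$ gives

$$\|\mathcal E(g_\tau)\|_{HS}\le16\Psi(W)^{1/2},\qquad W=\frac1T\sum_t(\xi_t\otimes\xi_t-\Sigma)-\overline\xi\otimes\overline\xi .$$

Put $L=\sqrt{NT}$, $Y_t=(\xi_t\otimes\xi_t)1\{\|\xi_t\|^2\le L\}$ and $Z_t=Y_t-\mathbb EY_t$. Let $W'=T^{-1}\sum_tZ_t$ and $W''=W-W'$. From $s_{2k}(W)\le s_{2k-1}(W)\le s_k(W')+s_k(W'')$ and $\psi(2x)\le16\psi(x)$,

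$$\Psi(W)\le32\big(\|W'\|_4^4+\|W''\|_{HS}^2\big).$$

For $W'$, independence and $\operatorname{tr}(Z_1Z_2Z_1Z_2)\le\operatorname{tr}(Z_1^2Z_2^2)$ give

$$\mathbb E\|W'\|_4^4\le T^{-3}\mathbb E\|Z_1\|_4^4+3T^{-2}\operatorname{tr}\big[(\mathbb EZ_1^2)^2\big].$$

Here $\mathbb E\|Z_1\|_4^4\le16L^2\mathbb E\|\xi_1\|^4\le CN^3T$. By the Cauchy–Schwarz inequality and Assumption 4,

$$0\le\mathbb EZ_1^2\le\mathbb E\big[\|\xi_1\|^2\xi_1\otimes\xi_1\big]\le\kappa^4N\Sigma.$$

Since $\operatorname{tr}\Sigma^2\le N$, we obtain $\mathbb E\|W'\|_4^4\le CN^3/T^2$. For $W''$,

$$\mathbb E\|W''\|_{HS}^2\le\frac2T\mathbb E\big[\|\xi_1\|^41\{\|\xi_1\|^2>L\}\big]+2\mathbb E\|\overline\xi\|^4\le C\frac{N^2}T\Big(\frac NL\Big)^{p/2-2}+C\frac{N^2}{T^2}.$$

Each of these bounds is at most $C(N^2/T)(N/T)^{2\gamma}$. Jensen's inequality now gives (15).

*Step 3: summing over scales.* Fix $\epsilon>0$. By Step 1, choose $\bar\tau$ such that $N(\bar\tau)\ge1$ and $Nf\le\epsilon$ on $(0,\bar\tau]$. Since $\nu((0,\tau])\le2f(\tau)$ and $N$ is continuous and decreasing,

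$$\nu\{\tau\le\bar\tau:N(\tau)\ge u\}\le2\epsilon/u\qquad(u>0). \tag{16}$$

Define $\tau_T$ by $N(\tau_T)=T$, so that $\tau_T\downarrow0$. For large $T$, write $f=f_1+f_2+f_3$. Here $f_1$ and $f_2$ are the parts of the integral (4) over $(0,\tau_T]$ and $(\tau_T,\bar\tau]$, and $f_3$ is the rest.

The function $f_3$ does not depend on $T$, is Lipschitz on $[0,\infty)$, and is differentiable on $(0,\infty)$. Theorem 2 with a constant envelope gives $\sqrt T\|\mathcal E(f_3)\|_{HS}\to_p0$.

For $f_2$, (15) and (16) give

$$\sqrt T\,\mathbb E\|\mathcal E(f_2)\|_{HS}\le\frac C{T^\gamma}\int_{(\tau_T,\bar\tau]}N^{1+\gamma}d\nu\le\frac C{T^\gamma}\int_0^T(1+\gamma)u^\gamma\,\frac{2\epsilon}u\,du\le C\epsilon .$$

For $f_1$, (16) gives $0\le f_1\le f\wedge(2\epsilon/T)$. As $f_1(0)=0$ and $\operatorname{rank}\widehat V\le T$, we have $\sqrt T\|f_1(\widehat V)\|_{HS}\le2\epsilon$. Since $jf(\lambda_j)\to0$,

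$$T\|f_1(V)\|_{HS}^2\le4\epsilon^2+T\sum_{j>T}f(\lambda_j)^2=4\epsilon^2+o(1).$$

Finally, $0\le f_1^{[1]}\le f^{[1]}$ and $f_1^{[1]}(\lambda_i,\lambda_j)\to0$ for all $i,j$. By dominated convergence, $T\,\mathbb E\|f_1'(V)(\widehat V-V)\|_{HS}^2\le C\mathcal V_{f_1}\to0$.

Thus $\sqrt T\|\mathcal E(f)\|_{HS}$ is bounded by $4\epsilon+o_p(1)$ plus a nonnegative variable of mean at most $C\epsilon$, where $C$ does not depend on $\epsilon$. Since $\epsilon$ is arbitrary, the proof is complete. ∎

### S.5 Proofs of Theorems 5–7

**Proof of Theorem 5.** For $Z:H_1\to H_2$, let $\widetilde Z(x,y)=(Z^*y,Zx)$ on $H_1\oplus H_2$. The operator $\widetilde A$ is compact, self-adjoint and injective. Its eigenvalues are $\sigma\mu_j$, with eigenvectors $(u_j,\sigma w_j)/\sqrt2$, for $\sigma=\pm1$. In this basis, the $((i,\sigma),(j,\sigma'))$ entry of $\widetilde Z$ is $(\sigma Z_{ij}+\sigma'Z_{ji})/2$. Therefore

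$$\|\widetilde Z\|_\ell^2=2\sum_{i,j}\theta_\ell(\mu_i,\mu_j)Z_{ij}^2,$$

and Theorem 2 applies to $\widetilde A$. For odd $f$ and compact $B$, the lower left block of $f(\widetilde B)$ is $f^\diamond(B)$. The lower left block of the limit has entries

$$\frac14\sum_{\sigma,\sigma'}f^{[1]}(\sigma\mu_i,\sigma'\mu_j)\,(\Xi_{ij}+\sigma\sigma'\Xi_{ji}),$$

which is the stated expression. ∎

**Proof of Theorem 6.** Work on the event $\widehat A\in\mathcal R$. There $r_T\|f_T(\widehat A)-f(\widehat A)\|=o_p(1)$, so we may take $f_T=f$. Let $R$ and $\widehat R$ be the resolvents of $A$ and $\widehat A$ at $z$. Since $\Phi\ge\|R\|$ is bounded away from zero, $f$ is integrable on $\Gamma$. On $\{\Phi\le L\}$,

$$\|r_T(\widehat R-R)-R\Xi_TR\|=r_T^{-1}\|\widehat R\,\Xi_TR\,\Xi_TR\|\le L^3\|\Xi_T\|^2/r_T .$$

Hence the part of $r_T(f(\widehat A)-f(A))$ coming from $\{\Phi\le L\}$ converges in distribution to the same part of the integral in (1). By (6), the part coming from $\{\Phi>L\}$ has norm at most $\Delta_L(\Xi_T)$.

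By Fatou's lemma, $\Delta_L$ is lower semicontinuous. The portmanteau theorem gives $\mathbb P(\Delta_L(\Xi)>\epsilon)\le\liminf_T\mathbb P(\Delta_L(\Xi_T)>\epsilon)$, so $\Delta_L(\Xi)\downarrow0$ almost surely. Since $\|R\Xi R\|\le\Phi\|G_z\Xi F_z\|$, the integral in (1) converges absolutely and is the limit of its truncations. The approximation principle finishes the proof. ∎

**Proof of Theorem 7.** Let $y_t$ be a centered finite linear combination of the variables $\eta_{ti}$ and $\eta_{ti}\eta_{tj}$. In the three cases of Assumption 5, $|\operatorname{Cov}(y_0,y_h)|$ is bounded for $h\ge1$ by

$$C\alpha(h)^{\delta/(2+\delta)}\|y_0\|_{L^{2+\delta}}^2,\qquad2\phi(h)^{1/2}\|y_0\|_{L^2}^2,\qquad\|y_0\|_{L^2}\|y_h-y_h^{(h)}\|_{L^2},$$

respectively. When the relevant bound is summable in $h$, $T^{-1/2}\sum_{t=1}^Ty_t$ has a centered, possibly degenerate, normal limit with variance $\sum_h\operatorname{Cov}(y_0,y_h)$. See Ibragimov & Linnik (1971, Chapters 17 and 18) for the mixing cases and Wu (2005) for the third.

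By Hölder's inequality and Assumption 5, the bounds are summable. They are so uniformly in $i,j$ for $y_t=\eta_{ti}$ and $y_t=\eta_{ti}\eta_{tj}-\delta_{ij}$. Let $\overline\eta_i$ and $\zeta_{ij}$ be the sample means of these two sequences. Then $T\mathbb E\overline\eta_i^2\le C$, $T\mathbb E\zeta_{ij}^2\le C$, and

$$(\widehat V-V)_{ij}=\sqrt{\lambda_i\lambda_j}\,(\zeta_{ij}-\overline\eta_i\overline\eta_j).$$

From $\overline\eta_i^2\le1+\zeta_{ii}$ we get $\overline\eta_i^4\le\overline\eta_i^2+\frac12\overline\eta_i^4+\frac12\zeta_{ii}^2$. Hence $T\mathbb E\overline\eta_i^4\le C$, and so $T\mathbb E(\widehat V-V)_{ij}^2\le C\lambda_i\lambda_j$.

Since $\sqrt T\,\overline\eta_i\overline\eta_j\to_p0$, the Cramér–Wold device gives joint asymptotic normality of any finite collection of entries, with the stated covariances. Lemma 1 with $\ell\equiv1$ gives convergence in Hilbert–Schmidt norm. ∎

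## References

Aleksandrov, A. B. & Peller, V. V. (2010), 'Functions of operators under perturbations of class $S_p$', *Journal of Functional Analysis* **258**, 3675–3724.

Aleksandrov, A. B. & Peller, V. V. (2024), 'Functions of self-adjoint operators under relatively bounded and relatively trace class perturbations', arXiv:2411.01901.

Bach, F. (2023), 'Information theory with kernel methods', *IEEE Transactions on Information Theory* **69**, 752–775.

Beutner, E. & Zähle, H. (2010), 'A modified functional delta method and its application to the estimation of risk functionals', *Journal of Multivariate Analysis* **101**, 2452–2463.

Bhatia, R. (1997), *Matrix Analysis*, Springer, New York.

Billingsley, P. (1999), *Convergence of Probability Measures*, 2nd edn, Wiley, New York.

Birman, M. S. & Solomyak, M. (2003), 'Double operator integrals in a Hilbert space', *Integral Equations and Operator Theory* **47**, 131–168.

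Caponnetto, A. & De Vito, E. (2007), 'Optimal rates for the regularized least-squares algorithm', *Foundations of Computational Mathematics* **7**, 331–368.

Cupidon, J., Gilliam, D. S., Eubank, R. & Ruymgaart, F. (2007), 'The delta method for analytic functions of random operators with application to functional data', *Bernoulli* **13**, 1179–1194.

Gilliam, D. S., Hohage, T., Ji, X. & Ruymgaart, F. (2009), 'The Fréchet derivative of an analytic function of a bounded operator with some applications', *International Journal of Mathematics and Mathematical Sciences*, Article 239025.

Hu, B. (n.d.), 'Asymptotics of functional spectral component analysis', Manuscript, Indiana University.

Ibragimov, I. A. & Linnik, Y. V. (1971), *Independent and Stationary Sequences of Random Variables*, Wolters-Noordhoff, Groningen.

Jirak, M. & Wahl, M. (2023), 'Relative perturbation bounds with applications to empirical covariance operators', *Advances in Mathematics* **412**, 108808.

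Kato, T. (1966), 'Wave operators and similarity for some non-selfadjoint operators', *Mathematische Annalen* **162**, 258–279.

Kissin, E., Potapov, D., Shulman, V. & Sukochev, F. (2012), 'Operator smoothness in Schatten norms for functions of several variables: Lipschitz conditions, differentiability and unbounded derivations', *Proceedings of the London Mathematical Society* **105**, 661–702.

Koltchinskii, V. (2021), 'Asymptotically efficient estimation of smooth functionals of covariance operators', *Journal of the European Mathematical Society* **23**, 765–843.

Le Merdy, C. & Skripka, A. (2020), 'Higher order differentiability of operator functions in Schatten norms', *Journal of the Institute of Mathematics of Jussieu* **19**, 1993–2016.

Masarotto, V., Panaretos, V. M. & Zemel, Y. (2019), 'Procrustes metrics on covariance operators and optimal transportation of Gaussian processes', *Sankhyā A* **81**, 172–213.

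Noferini, V. (2017), 'A formula for the Fréchet derivative of a generalized matrix function', *SIAM Journal on Matrix Analysis and Applications* **38**, 434–457.

Pigoli, D., Aston, J. A. D., Dryden, I. L. & Secchi, P. (2014), 'Distances and inference for covariance operators', *Biometrika* **101**, 409–422.

Powers, R. T. & Størmer, E. (1970), 'Free states of the canonical anticommutation relations', *Communications in Mathematical Physics* **16**, 1–33.

Santoro, L. V. & Panaretos, V. M. (2023), 'Large sample theory for Bures–Wasserstein barycentres', arXiv:2305.15592.

Wu, W. B. (2005), 'Nonlinear system theory: Another look at dependence', *Proceedings of the National Academy of Sciences* **102**, 14150–14154.
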